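\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.4cm]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp Bounds on Agent Quality Without Compactness:\\ A Quadratic Penalty Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the correctness of an agent's decisions cannot be observed, $e$-values still give bounds on the expected number of correct ones. Cho, Lindon and Kallus introduced a class of estimators for this purpose and proved that it is sharp: under every distribution of the data, some member comes arbitrarily close to the best possible bound. Their proof combines the Banach--Alaoglu theorem, Tychonoff's theorem and Sion's minimax theorem. We give a short, elementary proof under the same assumptions. Once a small quadratic penalty is added, the least favorable label probabilities for given weights have an explicit formula. A midpoint inequality shows that they converge as the weights approach optimality, and their limit satisfies every $e$-value constraint exactly. The analysis needed is the completeness of $L^2$ and dominated convergence.
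\end{abstract}

\section{Introduction}

An agent that edits software or proposes scientific hypotheses makes claims that can often be checked only by noisy experiments. Counting its correct decisions is then a version of estimating the proportion of true null hypotheses \citep{storey}. The classical methods for that problem treat a fixed list of tests, whereas an agent chooses its hypotheses adaptively and may be stopped at any time.

\citet{clk} model this situation with two sequences of $e$-values for each decision, and bound the agent's quality by placing predictable bets on them. That their bounds are valid follows directly from the $e$-value constraints. Their central result, Theorem~2 of their paper, is the converse: suitable bets come within any $\epsilon>0$ of the largest expected quality that is compatible with the distribution of the data.

This is a strong duality statement for a linear program with infinitely many variables and constraints. The program need not have a strictly feasible point, and optimal bets need not exist. The original proof, which is the only one we know of, handles this by making the set of label probabilities compact in a product of weak-$*$ topologies and applying the minimax theorem of \citet{sion}.

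In this note we construct the required label probabilities directly. Nearly optimal bets may diverge, but under a quadratic penalty the \emph{best responses} to them form a Cauchy sequence. The note contributes two things.
\begin{enumerate}
\item \textbf{An elementary proof.} We prove the sharpness theorem in full, with a random number of decisions, an unbounded random horizon and only first moments. No minimax theorem, separation theorem, weak topology or compactness argument is used, and no result of \citet{clk} is assumed.
\item \textbf{Finite bets and lower bounds.} The proof works directly with finite sums of indicator bets. It does not use the sign of the target coefficients, so it covers the lower bound estimator too.
\end{enumerate}

Section~\ref{sec:setup} recalls the model. Section~\ref{sec:bounds} states the theorems and compares the two proofs. The appendix credits the ideas we borrow and contains the complete arguments, with the proof of sharpness in Appendix~\ref{app:sharp}.

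\section{Setup and Estimand}\label{sec:setup}

The model, the notation and all five assumptions are those of \citet{clk}. An agent makes $M$ decisions during $N$ time steps, where $M$ and $N$ are random. Decision $i$ has an unobserved label $\theta_i\in\{0,1\}$, equal to one if the decision is correct. The estimand is the \emph{agent quality}
\[
\theta_*=\sum_{i=1}^M c_i\theta_i,
\]
whose coefficients $c_i$ are functions of the observed trajectory. For $i>M$ we put $c_i=\theta_i=0$.

\subsection{Data Generating Process}

The indicator $R_{i,t}$ equals one if a pair $(e_{i,t},\bar e_{i,t})$ is recorded for decision $i$ at time $t$. It is zero if $i>M$ or $t>N$, and unrecorded pairs are set to $(1,1)$. The observed trajectory $F_N$ consists of $M$, $N$ and all the triples $(R_{i,t},e_{i,t},\bar e_{i,t})$, and $\Fcal_N=\sigma(F_N)$. The sigma-field $\Fcal_t$ is generated by the pairs recorded up to time $t$, together with the indicators $R_{i,j}$ and $\one[j\le N]$ for $j\le t+1$. In particular, $R_{i,t}$ is $\Fcal_{t-1}$-measurable and $\Fcal_t\subseteq\Fcal_N$ for every $t\ge0$.

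The model $\Qcal$ consists of all joint laws $Q$ of the trajectory and the labels with the following properties.

\begin{assumption}[Number of Decisions]\label{a:M}
$M\ge1$ almost surely and $\EE_Q[M]<\infty$.
\end{assumption}

\begin{assumption}[Horizon]\label{a:N}
$N<\infty$ almost surely.
\end{assumption}

\begin{assumption}[Conditional $e$-Values]\label{a:e}
Almost surely $e_{i,t},\bar e_{i,t}\ge0$. The sum $\sum_{i,t}R_{i,t}(1+e_{i,t}+\bar e_{i,t})$ has finite expectation, and for all $i,t\ge1$,
\begin{equation}\label{eq:constraints}
\EE_Q[\theta_iR_{i,t}(e_{i,t}-1)\mid\Fcal_{t-1}]\le0,\qquad
\EE_Q[(1-\theta_i)R_{i,t}(\bar e_{i,t}-1)\mid\Fcal_{t-1}]\le0.
\end{equation}
\end{assumption}

\begin{assumption}[Target Coefficients]\label{a:c}
Almost surely $c_i\ge0$, and $\EE_Q[\sum_{i=1}^Mc_i]<\infty$.
\end{assumption}

Of all these requirements, only \eqref{eq:constraints} involves the labels.

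\subsection{The Best Possible Bound}

Write $\tilde Q$ for the law of $F_N$ under $Q$, and $\tilde\Qcal=\{\tilde Q:Q\in\Qcal\}$. For $\tilde Q\in\tilde\Qcal$, let $\Pi(\tilde Q)$ be the nonempty set of laws in $\Qcal$ under which $F_N$ has law $\tilde Q$. The data cannot distinguish between these laws. An estimator that bounds $\theta_*$ from above in expectation throughout $\Qcal$ must therefore have $\tilde Q$-mean at least
\[
U(\tilde Q)=\sup_{Q\in\Pi(\tilde Q)}\EE_Q[\theta_*].
\]
This number is finite by Assumption~\ref{a:c}.

\section{Estimation Bounds on Agent Quality}\label{sec:bounds}

Let $w$ stand for a whole array of weights $(w_{i,t},\bar w_{i,t})_{i,t\ge1}$. The evidence it accumulates against $\theta_i=1$ and against $\theta_i=0$ is
\[
A_i^w=\sum_{t=1}^Nw_{i,t}R_{i,t}(e_{i,t}-1),\qquad
\bar A_i^w=\sum_{t=1}^N\bar w_{i,t}R_{i,t}(\bar e_{i,t}-1).
\]
The upper bound estimator of \citet{clk} is
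\[
\hat\theta_*^U(w)=\sum_{i=1}^M\max\{c_i-A_i^w,\,-\bar A_i^w\}.
\]

\begin{assumption}[Admissible Weights]\label{a:w}
The weights $w_{i,t}$ and $\bar w_{i,t}$ are nonnegative and $\Fcal_{t-1}$-measurable, and they vanish when $R_{i,t}=0$. The sum $\sum_{i,t}R_{i,t}(w_{i,t}+\bar w_{i,t})$ has finite expectation under every $Q\in\Qcal$.
\end{assumption}

\begin{theorem}[Validity; \citealp{clk}, Theorem 1]\label{thm:valid}
If $w$ satisfies Assumption~\ref{a:w}, then for every $Q\in\Qcal$ the estimator $\hat\theta_*^U(w)$ is integrable and $\EE_Q[\hat\theta_*^U(w)]\ge\EE_Q[\theta_*]$.
\end{theorem}

\subsection{Instance-wise Sharpness}

An \emph{indicator bet} is an array in which a single entry, either $w_{i,t}$ or $\bar w_{i,t}$, equals $aR_{i,t}\one_B$ for a constant $a\ge0$ and an event $B\in\Fcal_{t-1}$, and all other entries are zero. Let $\Wcal$ be the set of finite sums of indicator bets. It is convex and contains $0$. Its members are bounded and have finitely many nonzero entries, so they satisfy Assumption~\ref{a:w}.

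\begin{theorem}[Sharpness; \citealp{clk}, Theorem 2]\label{thm:sharp}
For every $\tilde Q\in\tilde\Qcal$ and $\epsilon>0$, there are weights $w$ satisfying Assumption~\ref{a:w} such that
\[
\EE_{\tilde Q}[\hat\theta_*^U(w)]\le U(\tilde Q)+\epsilon.
\]
\end{theorem}

Our proof finds $w$ in $\Wcal$. The two theorems together thus give
\[
U(\tilde Q)=\inf_{w\in\Wcal}\EE_{\tilde Q}[\hat\theta_*^U(w)].
\]

The idea is to view the $i$-th term of the estimator as the best payoff of an adversary, who picks a probability $p_i$ that decision $i$ is correct and receives $p_i(c_i-A_i^w)-(1-p_i)\bar A_i^w$. We charge the adversary a fee of $\delta p_i^2$, which changes the expected total by at most $\delta\,\EE_{\tilde Q}[M]$. The best response $p^w$ is now unique, and deviating from it costs at least $\delta$ times the squared distance. If $v$ and $w$ are both nearly optimal weights, the best response to $(v+w)/2$ must do nearly as well as possible against each of them. It is therefore close to both $p^v$ and $p^w$, and so these are close to each other. The limit of the best responses supplies the labels.

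\subsection{Comparison with the Minimax Proof}

Both proofs use the same Lagrangian, apart from our penalty, and both turn probabilities into labels by randomization. They differ in how they show that suitable probabilities exist. \citet{clk} identify $\Pi(\tilde Q)$, as far as the objective is concerned, with a subset of a countable product of $L^\infty$ spaces. They obtain compactness from the theorems of Banach--Alaoglu and Tychonoff, prove continuity in the product topology by a uniform tail estimate, prove continuity in the weights, and invoke Sion's theorem. We replace all of this by one inequality for a quadratic function, Equation~\eqref{eq:gap}, applied at the midpoint of a segment and near one of its ends. The weights need no topology, and the passage from laws to probabilities is never needed.

Two examples explain why the proof uses a penalty and a limit. In both, $M=N=c_1=R_{1,1}=\bar e_{1,1}=1$. We write $e=e_{1,1}$, and the only weight that matters is a constant $w\ge0$.

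\begin{example}[The penalty selects the right probabilities]
Let $e$ be $0$ or $3$ with equal probability, and let $p(x)$ be the probability that $\theta_1=1$ given $e=x$. Constraint \eqref{eq:constraints} reads $2p(3)\le p(0)$, so $U(\tilde Q)=3/4$, attained at $(p(0),p(3))=(1,1/2)$. Without the penalty, the optimal weight $w=1/2$ leaves the adversary indifferent between all values of $p(3)$. With a penalty $0<\delta\le1/2$, the optimal weight is $(1-\delta)/2$, and the unique best response to it is $(1,1/2)$.
\end{example}

\begin{example}[Weights diverge while responses converge]
Let $e=1+V$ with $V$ uniform on $(0,1)$. Constraint \eqref{eq:constraints} forces $\theta_1=0$, so $U(\tilde Q)=0$. The estimator $(1-wV)_+$ has positive mean for every $w$, and this mean tends to zero only as $w\to\infty$. Hence Theorem~\ref{thm:sharp} fails for $\epsilon=0$. The best responses $\min\{1,(1-wV)_+/(2\delta)\}$ nevertheless converge in $L^2$ to the correct probability, zero.
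\end{example}

\section{Conclusions}

The sharpness of $e$-value bounds on agent quality can be proved in the same way as the existence of a nearest point in a closed convex subset of a Hilbert space. The sequential structure of the model enters only at the end, when indicator bets are used to test the conditional constraints. Like the original argument, ours gives no bound on the size of the weights needed for a given $\epsilon$. Such a bound, under further assumptions on the evidence, would be useful for tuning.

\appendix

\section{Related Work}

\paragraph{Agent evaluation.}
The closest work is \citet{clk}. Theorems~\ref{thm:valid} and~\ref{thm:sharp} and Corollary~\ref{cor:lower} are their results. We also take from them the unpenalized Lagrangian and the two devices of Step~4 below, namely randomized labels and scaled indicator bets. Our proof of Theorem~\ref{thm:valid} condenses theirs and is included for completeness. Their confidence sets do not rely on sharpness, and we do not treat them.

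\paragraph{Duality in testing and partial identification.}
Maximizing a linear functional of a $[0,1]$-valued function under moment constraints is a generalized Neyman--Pearson problem. \citet{rudloff} treat such problems through weak-$*$ compactness, a minimax theorem and Fenchel duality. \citet{ji} obtain valid bounds on causal effects from weak duality and tightness from strong duality. \citet{larsson} and \citet{clerico} use duality to describe all $e$-variables and $e$-processes for hypotheses defined by constraints. \citet{komiya} gives an elementary proof of Sion's theorem, but applying it here would still require the compactness and continuity arguments.

\paragraph{Smoothing and minimizing sequences.}
The ingredients of Steps~1--3 are classical, and we claim only their use to simplify this proof. Smoothing a maximum by a quadratic penalty is the technique of \citet{moreau} and \citet{nesterov}. \citet{rockafellar} recovers asymptotically optimal primal sequences from optimizing sequences of a smoothed dual. The midpoint argument is that of the Hilbert projection theorem \citep[Theorem~4.10]{rudin}. Similar arguments, with relative entropy in place of the square, replace compactness in the work of \citet{kemperman}, \citet{csiszar} and \citet{topsoe}.

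\section{Lower Bound Estimation}

Let $\hat\theta_*^L(w)=\sum_{i=1}^M\min\{c_i+A_i^w,\bar A_i^w\}$.

\begin{corollary}[Valid and Sharp Lower Bounds]\label{cor:lower}
If $w$ satisfies Assumption~\ref{a:w}, then for every $Q\in\Qcal$ the estimator $\hat\theta_*^L(w)$ is integrable and $\EE_Q[\hat\theta_*^L(w)]\le\EE_Q[\theta_*]$. For every $\tilde Q\in\tilde\Qcal$,
\[
\sup_{w\in\Wcal}\EE_{\tilde Q}[\hat\theta_*^L(w)]=\inf_{Q\in\Pi(\tilde Q)}\EE_Q[\theta_*].
\]
\end{corollary}

\begin{proof}
The proofs below use only that the coefficients in the target and the estimator are $\Fcal_N$-measurable with $\sum_i|c_i|$ integrable. Keep $\Qcal$ fixed and apply them with coefficients $-c_i$. The target becomes $-\theta_*$ and the estimator becomes $-\hat\theta_*^L(w)$.
\end{proof}

\section{Proofs of Main Results}

Beyond the basic rules of integration, we use one fact \citep[Theorems~3.11 and~3.12]{rudin}: for any measure $\mu$, a Cauchy sequence in $L^2(\mu)$ has a limit in $L^2(\mu)$, and some subsequence converges to that limit $\mu$-almost everywhere. The two proofs are independent of each other.

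\subsection{Proof of Theorem~\ref{thm:valid}}

Fix $Q\in\Qcal$ and define the nonnegative variables
\[
S=\sum_{i,t}R_{i,t}\{\theta_iw_{i,t}+(1-\theta_i)\bar w_{i,t}\},\qquad
T=\sum_{i,t}R_{i,t}\{\theta_iw_{i,t}e_{i,t}+(1-\theta_i)\bar w_{i,t}\bar e_{i,t}\}.
\]
Condition the $(i,t)$ terms on $\Fcal_{t-1}$, apply \eqref{eq:constraints} and sum. This gives $\EE_Q[T]\le\EE_Q[S]$, and $\EE_Q[S]<\infty$ by Assumption~\ref{a:w}. The $i$-th maximum in the estimator is at least $\theta_i(c_i-A_i^w)-(1-\theta_i)\bar A_i^w$, and the $e$-values are nonnegative, so
\[
\theta_*+S-T\;\le\;\hat\theta_*^U(w)\;\le\;\sum_i|c_i|+\sum_{i,t}R_{i,t}(w_{i,t}+\bar w_{i,t}).
\]
Both bounds are integrable, and the lower one has mean at least $\EE_Q[\theta_*]$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

We compute the penalized best responses, show that they converge, show that their limit does well against all weights, and draw labels from it.

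\paragraph{Notation.}
Fix $\tilde Q\in\tilde\Qcal$ and $\epsilon>0$, and put $\delta=\epsilon/(2\,\EE_{\tilde Q}[M])$. Regard a sequence $f=(f_i)$ of $\Fcal_N$-measurable variables as one function of the pair (trajectory, index), and let $\mu$ be the measure on such pairs given by
\[
\int f\,d\mu=\EE_{\tilde Q}\Bigl[\sum_{i=1}^Mf_i\Bigr].
\]
Its total mass is $\EE_{\tilde Q}[M]<\infty$. Let $\|\cdot\|$ be the norm of $L^2(\mu)$, and let $\Xcal$ be the set of measurable functions with values in $[0,1]$. For $w\in\Wcal$, the functions $c$, $A^w$ and $\bar A^w$ are $\mu$-integrable by Assumptions~\ref{a:e} and~\ref{a:c}. Hence
\[
\Lcal(p,w)=\int\bigl\{p\,(c-A^w)-(1-p)\bar A^w-\delta p^2\bigr\}\,d\mu,\qquad p\in\Xcal,\ w\in\Wcal,
\]
is finite, and it is affine in $w$.

\paragraph{Step 1: Best Responses.}
At each point, the integrand is a quadratic $\phi$ in the value of $p$, with leading coefficient $-\delta$. Its maximizer on $[0,1]$ is
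\[
p^w=\min\Bigl\{1,\ \frac{(c-A^w+\bar A^w)_+}{2\delta}\Bigr\}.
\]
In the expansion $\phi(p)=\phi(p^w)+\phi'(p^w)(p-p^w)-\delta(p-p^w)^2$, the middle term is nonpositive for $p\in[0,1]$, because $p^w$ is the maximizer. Put $H(w)=\Lcal(p^w,w)$ and integrate to get
\begin{equation}\label{eq:gap}
\Lcal(p,w)\le H(w)-\delta\|p-p^w\|^2\qquad\text{for all }p\in\Xcal,\ w\in\Wcal.
\end{equation}
The choice $p=\one[c-A^w\ge-\bar A^w]$ incurs a penalty of at most $\delta\,\EE_{\tilde Q}[M]=\epsilon/2$, so
\[
\EE_{\tilde Q}[\hat\theta_*^U(w)]\le H(w)+\epsilon/2.
\]
It therefore suffices to prove that $m:=\inf_{w\in\Wcal}H(w)$ is at most $U(\tilde Q)$. We may assume that $m>-\infty$.

\paragraph{Step 2: Convergence of Best Responses.}
Let $v,w\in\Wcal$ and $u=(v+w)/2$. By \eqref{eq:gap},
\[
2m\le2H(u)=\Lcal(p^u,v)+\Lcal(p^u,w)
\le H(v)+H(w)-\delta\|p^u-p^v\|^2-\delta\|p^u-p^w\|^2.
\]
Since $\|p^v-p^w\|^2\le2\|p^u-p^v\|^2+2\|p^u-p^w\|^2$, it follows that
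\begin{equation}\label{eq:cauchy}
\frac\delta2\,\|p^v-p^w\|^2\le H(v)+H(w)-2m.
\end{equation}
Choose $v_n\in\Wcal$ with $H(v_n)\le m+n^{-2}$. By \eqref{eq:cauchy}, the sequence $p^{v_n}$ is Cauchy in $L^2(\mu)$, so it converges to some $p^*\in\Xcal$.

\paragraph{Step 3: One Response for All Weights.}
We claim that
\begin{equation}\label{eq:uniform}
\Lcal(p^*,w)\ge m\qquad\text{for every }w\in\Wcal.
\end{equation}
Fix $w$ and let $u_n=(1-\frac1n)v_n+\frac1nw$. Since $\Lcal(p^{u_n},v_n)\le H(v_n)\le m+n^{-2}$,
\begin{equation}\label{eq:segment}
m\le H(u_n)=\Bigl(1-\frac1n\Bigr)\Lcal(p^{u_n},v_n)+\frac1n\Lcal(p^{u_n},w)
\le m+\frac1{n^2}+\frac{\Lcal(p^{u_n},w)-m}{n}.
\end{equation}
Comparing the two ends gives $\Lcal(p^{u_n},w)\ge m-1/n$. Because $\Lcal(p^{u_n},w)\le H(w)$, Equation~\eqref{eq:segment} also gives $H(u_n)\to m$. Then $\|p^{u_n}-p^{v_n}\|\to0$ by \eqref{eq:cauchy}, so $p^{u_n}\to p^*$ in $L^2(\mu)$, and almost everywhere along a subsequence. The integrand of $\Lcal(p^{u_n},w)$ is bounded in absolute value by the integrable function $|c|+|A^w|+|\bar A^w|+\delta$. Dominated convergence along the subsequence proves \eqref{eq:uniform}.

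\paragraph{Step 4: Drawing the Labels.}
Draw $F_N$ from $\tilde Q$ and an independent variable $\xi$ uniform on $(0,1)$, and set $\theta_i=\one[\xi\le p_i^*]$ for $i\le M$. Let $Q^*$ be the joint law of the trajectory and these labels, so that $\EE_{Q^*}[\theta_i\mid\Fcal_N]=p_i^*$ on $\{i\le M\}$. Dropping the penalty from \eqref{eq:uniform} yields
\begin{equation}\label{eq:labels}
\EE_{Q^*}\Bigl[\sum_{i=1}^M\bigl\{\theta_iA_i^w+(1-\theta_i)\bar A_i^w\bigr\}\Bigr]\le\EE_{Q^*}[\theta_*]-m
\qquad\text{for every }w\in\Wcal.
\end{equation}
The right side is finite and does not depend on $w$. Take the indicator bet $w_{i,t}=aR_{i,t}\one_B$, divide by $a$ and let $a\to\infty$. We obtain
\[
\EE_{Q^*}[\one_B\,\theta_iR_{i,t}(e_{i,t}-1)]\le0\qquad\text{for every }B\in\Fcal_{t-1},
\]
which is the first constraint in \eqref{eq:constraints}. The bet $\bar w_{i,t}=aR_{i,t}\one_B$ gives the second in the same way. The other requirements of Assumptions~\ref{a:M}--\ref{a:c} concern only the law of $F_N$, and they hold because $\tilde Q\in\tilde\Qcal$. Thus $Q^*\in\Pi(\tilde Q)$. Finally, taking $w=0$ in \eqref{eq:labels} gives
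\[
m\le\EE_{Q^*}[\theta_*]\le U(\tilde Q),
\]
as Step~1 required. \qed

\end{document}
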